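# The Supported Actions Set the Price of Exploration in Contextual Bandits with Deficient Support

Claude

*Autonomous unpublished manuscript*

## Abstract

We study disjoint linear contextual bandits in dimension $d$. Logged data have identified $L$ of the $K$ actions, and the others must be learned online with at most $B$ reward calls in $T$ rounds. Because no parameters are shared, existing guarantees simply remove the supported actions from the count, giving regret of order $\sqrt{(K-L)T}$. We show that the supported actions can do much more. For every set of supported actions and every isotropic log-concave context distribution, we determine the minimax regret up to logarithmic factors, jointly in $d$, $K-L$, $T$ and $B$. With Gaussian contexts and one unsupported action, $L$ well-placed supported actions divide the leading term by $\sqrt L$. In fixed dimension they can lower the regret to $T^{2/(d+3)}$, and no further. These rates need no gap or margin assumption. With two or more unsupported actions the exponent returns to $1/2$, but the regret can still fall from $\sqrt{d(K-L)T}$ to $(K-L)\sqrt{dT/K}$.

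## 1 Introduction

A recommender system usually has extensive logs for its established products and none for its new ones. Such logs have *deficient support*, and offline learning alone cannot find the optimal policy (Sachdeva et al., 2020).

Tran-The et al. (2021) proposed a hybrid remedy for the disjoint linear model. Their $\epsilon$-mOFUL algorithm freezes the offline estimates of $L$ supported actions and requests rewards only for the remaining $K-L$. When the frozen estimates are exact, their regret bound is of order $\sqrt{(K-L)T'}$, where $T'\le T$ is the number of reward calls. Apart from $T'$, the supported actions enter this bound only through their number. That seems unavoidable, since they carry no information about the other parameters.

We ask: *does it matter which actions are supported, and can they make the unsupported ones cheaper to learn?*

They can. A new action is expensive when it nearly ties with the best alternative on many contexts. Against a single known action, it can tie everywhere. Against a varied catalogue, it must either win clearly somewhere, which makes exploration free there, or compete for only a small niche. We turn this observation into matching bounds. Our contributions are as follows:

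- For one unsupported action, we find the minimax regret for every catalogue and every budget of reward calls. One algorithm attains it without tuning (Section 4.1).
- For several unsupported actions, we give the corresponding characterization, which has a different form (Section 4.2).
- For Gaussian contexts, we express the one-action answer through the catalogue alone. We then find the best catalogues and the number of reward calls they require (Section 5).

## 2 Related Works

Offline-to-online bandits have been analyzed for independent arms (Cheung and Lyu, 2024) and for linear rewards with a fixed action set. Chandak et al. (2026) obtain the sharp rate $k\sqrt T$ on the Euclidean ball when $k$ directions are uncovered. In these works, the log helps by removing unknown parameters. Kishimoto et al. (2026) handle new actions through shared action features, which the disjoint model lacks. In our setting, the standard analysis of SupLinUCB (Auer, 2002; Chu et al., 2011) gives $\tilde O(\sqrt{d(K-L)T})$ for every catalogue. Budgets on observed rewards were studied by Cesa-Bianchi et al. (2005) and Efroni et al. (2021).

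The closest problem is the one-armed bandit with covariates of Woodroofe (1979). For a scalar covariate, Goldenshluger and Zeevi (2009) obtain rates below $\sqrt T$. They assume a margin condition and that each arm is optimal with probability bounded below. Similar assumptions give logarithmic regret in higher dimension (Goldenshluger and Zeevi, 2013; Bastani and Bayati, 2020), including the rate $d\log T$ for two separated arms and log-concave contexts (Song and Zhou, 2022). These assumptions exclude new actions that are barely useful, which are the ones that determine our rates. To our knowledge, the dependence of the minimax regret on the known actions has not been characterized before.

We borrow three ideas. The first is that rounds on which an action is optimal explore it for free, as in the works above and in Hao et al. (2020). The second is Auer's partition of the data into levels. The third, handicapping some actions to protect the regret against others, is from Lattimore (2015).

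## 3 Problem Setting

### 3.1 Contextual Bandit

In each round $t=1,\dots,T$:

1. The learner sees an independent copy $x_t$ of a context $X\in\mathbb R^d$.
2. It plays an action $a_t$, whose mean reward is $\langle x_t,\theta_{a_t}\rangle$.
3. It may make a *reward call*, which reveals $y_t=\langle x_t,\theta_{a_t}\rangle+\zeta_t$ with independent noise $\zeta_t\sim\mathcal N(0,1)$.

We assume that $X$ has a log-concave density, mean zero and identity covariance.

#### 3.1.1 Performance Measure

The learner may make at most $B$ calls, where $1\le B\le T$. Regret is charged in every round:
$$R_T=\sum_{t=1}^T\Big(\max_a\langle x_t,\theta_a\rangle-\langle x_t,\theta_{a_t}\rangle\Big).$$

### 3.2 Support Deficiency

The parameters of the supported actions are known; Remark 4 allows estimation error. They form a nonempty compact set, possibly infinite, which we call the *catalogue*. Let $Q$ be its convex hull and let $h(x)=\max_{q\in Q}\langle x,q\rangle$. We normalize so that $\mathbb E\max_{q\in Q}|\langle X,q\rangle|\le1$.

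There are $M$ unsupported actions, with unknown parameters $\theta_1,\dots,\theta_M$. For a catalogue of size $L$, we have $M=K-L$.

**Definition 1.** The *advantage* of the unsupported actions is $g(x)=\max_{a\le M}\langle x,\theta_a\rangle-h(x)$. Their *gain*, *share* and *lead* are
$$v=\mathbb E\,g(X)_+,\qquad p=\mathbb P(g(X)>0),\qquad s=v/p,$$
with $s=0$ if $p=0$.

Thus $v$ is the loss per round of the best policy confined to the catalogue, and $p$ is the probability that this policy errs.

Put $\Lambda=C_0\log(2dMT)$ for a large universal constant $C_0$. We write $a\lesssim b$ if $a\le\Lambda^Cb$ for a universal $C$, and $a\asymp b$ if also $b\lesssim a$. The hidden factors depend on neither the catalogue nor the context distribution.

## 4 Policy Learning Algorithms

Both algorithms use ridge regression: a set of calls determines $V=I+\sum x_ix_i^\top$ and $\hat\theta=V^{-1}\sum x_iy_i$. Proofs are deferred to the Supplementary Material.

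### 4.1 Epoch-UCB Algorithm

Let $M=1$ and write $\theta=\theta_1$. We assume only the normalization $v\le1$. Let $\mathcal R_1$ be the minimax expected regret over this class.

> **Algorithm 1 (Epoch-UCB).** Split time into epochs of lengths $2,4,\dots,2^J$, truncating the last. Set $U_1=\mathbb R^d$. In epoch $k$:
> 1. Play the unsupported action if $x_t\in U_k$. Otherwise play the best supported action.
> 2. Call the reward on the first $\lfloor B/J\rfloor$ rounds with $x_t\in U_k$.
> 3. At the end, compute $V_k,\hat\theta_k$ from this epoch's calls and set
> $$U_{k+1}=\{x\in U_k:\langle x,\hat\theta_k\rangle+\Lambda\|x\|_{V_k^{-1}}\ge h(x)\}.$$

**Proposition 1.** *Let $\epsilon_B=3\Lambda^2\sqrt{d/B}$. Algorithm 1 satisfies:*

*(a) $\mathbb ER_T\lesssim1+d/\epsilon+T\epsilon\,\mathbb P(g(X)\ge-\epsilon)$ for every $\epsilon\ge\epsilon_B$;*

*(b) $\mathbb ER_T\lesssim1+\frac ds\big(1+\frac{Tp}B\big)$ if $s\ge10\epsilon_B$.*

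For $B=T$, part (b) gives $\tilde O(d/s)$ however small the share is. Together, the two bounds are minimax optimal for each catalogue.

**Theorem 1.** *For every catalogue, context distribution, $d$, $T$ and $B$,*
$$1+\mathcal R_1\asymp1+\Phi_1,\qquad \Phi_1=\sup_{\theta:\,0<v\le1}\min\Big\{Tv,\ \frac ds\Big(1+\frac{Tp}B\Big)\Big\}.$$
*Algorithm 1 attains the upper bound.*

**Remark 1.** The first term in the minimum is the cost of ignoring the new action, and the second is the cost of learning it. Both are large only for an action that wins often with a small lead. The catalogue decides whether such an action exists.

### 4.2 Threshold-SupLinUCB Algorithm

Two unsupported actions can tie with each other while both beat the catalogue. The catalogue then helps by limiting the share they can win. We therefore assume that each $\theta_a$ lies within Euclidean distance $r\in(0,1]$ of $Q$. Let $\mathcal R_M$ be the minimax expected regret over this class.

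> **Algorithm 2 (Threshold-SupLinUCB).** Input: $\epsilon=2^{-J}$ with $J\ge1$. Keep a separate regression $(V_{j,a},\hat\theta_{j,a})$ for each level $j\le J$ and unsupported action $a$. In each round, start with all unsupported actions active, and for $j=1,\dots,J$:
> 1. If an active $a$ has $\Lambda\|x_t\|_{V_{j,a}^{-1}}>2^{-j}$, play the first such action, call its reward, store it at level $j$, and end the round.
> 2. Otherwise put $\hat y_a=\langle x_t,\hat\theta_{j,a}\rangle$. Keep the active actions with $\hat y_a\ge\max\{h(x_t),\max_{b\text{ active}}\hat y_b\}-2^{1-j}$.
>
> If no call was made, play the active action with the largest $\hat y_a$, provided that $\hat y_a>h(x_t)+\epsilon$. Otherwise, or once the budget is spent, play the best supported action.

**Proposition 2.** *If $\epsilon\ge\Lambda^2\sqrt{dM/B}$ and the norms $\|\theta_a\|$ are bounded by a universal constant, then Algorithm 2 satisfies*
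$$\mathbb ER_T\lesssim1+dM/\epsilon+T\,\mathbb E\min\{g(X)_+,\epsilon\}.$$

**Theorem 2.** *Let $M\ge2$, and let $\Gamma(\epsilon)$ be the supremum of $\mathbb E\min\{g(X)_+,\epsilon\}$ over the class. For every catalogue, context distribution, $r$, $d$, $T$ and $B$,*
$$1+\mathcal R_M\asymp1+\Phi_M,\qquad\Phi_M=\inf_{\epsilon\ge\sqrt{dM/B}}\Big\{T\,\Gamma(\epsilon)+\frac{dM}\epsilon\Big\}.$$

**Remark 2.** For $\epsilon\le1$ we have $\epsilon\Gamma(1)\le\Gamma(\epsilon)\le\epsilon$. If $B=T$ grows while everything else stays fixed, then $\mathcal R_M=\tilde\Theta(\sqrt T)$. Section 5 shows that the exponent can be smaller when $M=1$.

**Remark 3.** Suppose the catalogue is a uniformly random $L$-subset of $K$ fixed actions that jointly satisfy our normalization. Then $\mathbb Ep\le M/K$. For $B=T\ge4\Lambda^4dK$, Proposition 2 with $\epsilon\approx\Lambda^2\sqrt{dK/T}$ gives expected regret $\lesssim(K-L)\sqrt{dT/K}$.

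**Remark 4.** Neither algorithm calls a supported action, so both can be run with an estimated catalogue. The upper bounds for that catalogue then hold with the extra term $2T\,\mathbb E\max_a|\langle X,\hat\theta_a-\theta_a\rangle|$, where $a$ ranges over the supported actions.

## 5 Examples

In this section $X\sim\mathcal N(0,I)$ and $d\le B\le T$. Put $\Delta_q(x)=h(x)-\langle x,q\rangle$ and
$$\phi(\epsilon)=\sup_{q\text{ extreme in }Q}\mathbb P(\Delta_q(X)\le\epsilon).$$
This is the largest fraction of contexts on which one extreme supported action is $\epsilon$-optimal. It can be computed before any exploration.

### 5.1 One Unsupported Action

**Theorem 3.** *For Gaussian contexts,*
$$1+\mathcal R_1\asymp\Psi:=\sup_{0<\epsilon\le2}\min\Big\{T\epsilon\phi(\epsilon),\ \frac d\epsilon\Big(1+\frac{T\phi(\epsilon)}B\Big)\Big\}.$$

For $1\le k\le d$, the *cube catalogue* is $\{\pm1/k\}^k\times\{0\}^{d-k}$. It has $L=2^k$ actions.

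**Corollary 1.** *Every catalogue of $L$ actions has*
$$1+\mathcal R_1\gtrsim\sqrt{\frac{dT}L}+\frac TL\sqrt{\frac dB}+\frac{dT}B .$$
*The cube catalogue attains this bound up to powers of $\log(dTL)$.*

So for the cube and $T\ge dL$, the optimal regret is $\tilde\Theta(\sqrt{dT/L})$. The least number of calls that achieves it is $\tilde\Theta(T/L+\sqrt{dTL})$.

**Corollary 2.** *Fix $d\ge2$, allow constants to depend on $d$, and let $B=T$. Every catalogue of $L\le\infty$ actions has*
$$1+\mathcal R_1\gtrsim T^{2/(d+3)}+\sqrt{T/L}.$$
*The sphere of radius $d^{-1/2}$ attains this bound, and so does every maximal $\delta$-separated subset of it.*

For example, the sphere gives regret $\tilde\Theta(T^{2/5})$ when $d=2$ and $\tilde\Theta(T^{1/3})$ when $d=3$.

**Remark 5.** A larger catalogue can be worse. Halving the radius of the sphere leaves its rate unchanged. Now add one action of norm $d^{-1/2}$. It is optimal with positive probability, so $\phi$ is bounded below and the regret rises to $\tilde\Theta(\sqrt T)$.

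### 5.2 Several Unsupported Actions

**Corollary 3.** *For the cube catalogue with $M\ge2$, $B=T$ and $r\le1/(2\Lambda k^2)$,*
$$1+\mathcal R_M\asymp1+\min\Big\{\frac{rT(K-L)}K,\ (K-L)\sqrt{\frac{dT}K}\Big\}.$$

## 6 Conclusion

Supported actions say nothing about the unsupported parameters, yet their geometry determines the cost of learning those parameters. We have characterized this cost for every catalogue and every budget of reward calls. The logarithmic factors are not optimized, and Algorithm 2 needs $\Gamma$ for its optimal tuning. Contexts that are not centered and log-concave remain open.

# Supplementary Material

## A Preliminaries

The letters $c,C$ denote positive universal constants that do not depend on $C_0$. Put $N=2dMT$. We write $\eta$ for any error term bounded by $(N\Lambda)^Ce^{-c\Lambda}$. For large $C_0$, such a term is smaller than any prescribed power of $1/(N\Lambda)$.

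An event is *negligible* if it has probability $\eta$. The variables we integrate have second moments at most $(N\Lambda)^C$. By Cauchy–Schwarz, a negligible event therefore contributes $\eta$ to their expectations.

We use four published facts.

- **(F1)** If $Y$ is log-concave, $\|\cdot\|$ is a seminorm and $\mathbb P(\|Y\|\le a)\ge2/3$, then $\mathbb P(\|Y\|>ta)\le2^{-t/2}$ for $t\ge1$ (Borell, 1974).
- **(F2)** For concave $g$, the function $t\mapsto\mathbb P(g(X)>t)$ is log-concave (Prékopa, 1973).
- **(F3)** $\mathbb P(\|X\|\le\sqrt d/2)\le Ce^{-c\sqrt d}$ (Guédon and Milman, 2011).
- **(F4)** The density $f$ of $X$ satisfies $C^{-d}f(0)\le f(x)\le C^df(0)$ for $\|x\|\le1/9$ (Lovász and Vempala, 2007, Theorem 5.14).

By (F1), $\|\theta\|\le C\,\mathbb E|\langle X,\theta\rangle|=2C\,\mathbb E\langle X,\theta\rangle_+$. Hence all parameters in $Q$ and in our two classes have norm at most a universal constant.

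Put $\nu(x)=\|x\|/\sqrt d$. For a fixed vector $u$ and a fixed instance, the following hold outside a negligible event:
$$\nu(X)\le\Lambda,\qquad|\langle X,u\rangle|\le\Lambda\|u\|\min\{1,\nu(X)\},\qquad|h(X)|,\ \max_{a\le M}|\langle X,\theta_a\rangle|\le\Lambda/4.\tag{1}$$
The bound $\Lambda\|u\|\nu(X)$ follows from Cauchy–Schwarz if $d\le\Lambda^2$, and from (F1) and (F3) otherwise. The rest follows from (F1).

Call $x$ *typical* if $\Lambda^{-2}\le\nu(x)\le\Lambda$.

**Lemma 1.** *Suppose $\psi\ge0$, $\mathbb E\psi(X)^2\le C$, and $\psi(\lambda x)\ge\psi(x)$ for all $\lambda\ge1$. Then $\mathbb E\psi(X)\le2\,\mathbb E[\psi(X);X\text{ typical}]+\eta$.*

*Proof.* The event $\nu(X)>\Lambda$ is negligible. If $d>\Lambda^2$, so is $\nu(X)<\Lambda^{-2}$, by (F3). Otherwise that event implies $\|X\|<1/\Lambda$. Then (F4) and the substitution $x'=\Lambda x/9$ give
$$\mathbb E[\psi(X);\|X\|<1/\Lambda]\le(9C^2/\Lambda)^d\,\mathbb E\psi(X)\le\tfrac12\mathbb E\psi(X).\qquad\square$$

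**Lemma 2.** *Let $M=1$ and $p>0$. Then $\mathbb P(g\ge-t)\le pe^{t/s}$ for $t\ge0$, and $\mathbb P(g>t)\le p\,2^{-t/(2s)}$ for $t\ge2s$.*

*Proof.* The function $g$ is concave, so $\psi(t)=\log(\mathbb P(g>t)/p)$ is concave with $\psi(0)=0$. For $t>0$, put $\lambda=\psi(-t)/t$. Then $\psi(u)\le-\lambda u$ for $u\ge0$, so $s=\int_0^\infty e^{\psi}\le1/\lambda$. This gives $\mathbb P(g>-t)\le pe^{t/s}$, and a limit gives the first claim. Markov's inequality gives $\psi(2s)\le-\log2$, and concavity gives the second claim. $\square$

Finally, let $G$ be the standard Gaussian tail. We use the standard bound
$$-G'(z)\le(1+z)G(z)\qquad(z\ge0).\tag{2}$$

## B Proof of Proposition 1

Let $X$ be independent of the data. Define
$$\Delta=(-g(X))_+,\qquad e_k=\mathbb P(X\in U_k),\qquad D_k=d(2^{-k}+e_k/B),\qquad\ell_k=\min\{1,\|X\|^2_{V_k^{-1}}\}.$$
We prove (a) with the smaller probability
$$m(\epsilon)=\mathbb P(g(X)\ge-\epsilon,\ X\text{ typical}).$$
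Note that $2^J\le2T$ and $J\le\Lambda$. Below, $k<J$.

**Confidence.** The calls in epoch $k$ are chosen independently of that epoch's noise. Given their contexts and $X$, the error $\langle X,\hat\theta_k-\theta\rangle$ is Gaussian. Its bias is at most $\|\theta\|\|X\|_{V_k^{-1}}$, and its standard deviation is at most $\|X\|_{V_k^{-1}}$.

Outside a negligible event, $g(X)>0$ therefore implies that $X$ lies in every $U_k$, and $X\in U_{k+1}$ implies $\Delta\le2\Lambda\sqrt{\ell_k}$. Here we also used $\Delta\le\Lambda$ from (1). In particular,
$$\mathbb ER_T\le C+\sum_{k<J}2^{k+1}\,\mathbb E[\Delta;X\in U_{k+1}].\tag{3}$$

**Average width.** Condition on $U_k$, and let $e$ be its probability. The number of calls is $n=\min\{\lfloor B/J\rfloor,\mathrm{Bin}(2^k,e)\}$, so $\mathbb E\frac1{n+1}\le\frac JB+\frac1{2^ke}$.

Given $n$ and $X\in U_k$, the called contexts and $X$ are exchangeable. Their squared norms with respect to $(V_k+XX^\top)^{-1}$ sum to at most $d$, and that of $X$ is at least $\ell_k/2$. Hence
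$$\mathbb E[\ell_k;X\in U_k]\le2\Lambda D_k,\qquad\mathbb E[\Delta^2;X\in U_{k+1}]\le\Lambda^4D_k.\tag{4}$$

**Size of the region.** Fix $\epsilon\ge\epsilon_B$ and write $m=m(\epsilon)$. Each $U_k$ is a cone. Lemma 1, Markov's inequality and (4) give
$$e_{k+1}\le2m+2\Lambda^4D_k/\epsilon^2+\eta\le2m+2^{-k}B/4+e_k/4+\eta.$$
Thus $2^{k+1}e_{k+1}\le4Tm+B+2^ke_k/2$. By induction, $2^ke_k\le8Tm+2B$, so
$$2^kD_k\le d(3+8Tm/B).\tag{5}$$

**Part (a).** Lemma 1 and (4) give $\mathbb E[\Delta;X\in U_{k+1}]\le2\epsilon m+2\Lambda^4D_k/\epsilon+\eta$. Substitute this and (5) into (3), and use $d/B\le\epsilon^2$. We obtain
$$\mathbb ER_T\lesssim1+d/\epsilon+T\epsilon\,m(\epsilon).\tag{6}$$

**Part (b).** Take $\epsilon=s/10$ and $A=\{g\ge-\epsilon\}$. This set is convex, so $X$ conditioned on $A$ is log-concave. Lemma 2 gives $m\le\mathbb P(A)\le e^{0.1}p$. By (4), contexts outside $A$ contribute at most $\Lambda^4D_k/\epsilon$ to $\mathbb E[\Delta;X\in U_{k+1}]$.

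For contexts in $A$, let $\bar\ell=\mathbb E[\ell_k\mid g(X)>0,\text{data}]$. The confidence step and (4) give $p\,\mathbb E\bar\ell\le2\Lambda D_k+\eta$. If $5\bar\ell<1$, then Markov's inequality gives
$$\mathbb P\big(\|X\|^2_{V_k^{-1}}\le5\bar\ell\ \big|\ X\in A,\text{data}\big)\ge\tfrac45e^{-0.1}>\tfrac23 .$$
By (F1), $\ell_k\le5\Lambda^2\bar\ell$ on $A$ outside a negligible event. The same bound is trivial if $5\bar\ell\ge1$.

So, outside a negligible event, $X\in A\cap U_{k+1}$ implies $\Delta\le z:=\min\{\epsilon,5\Lambda^2\bar\ell^{1/2}\}$. Given the data, Lemma 2 yields
$$\mathbb E[\Delta;\Delta\le z]\le zp(e^{z/s}-1)\le2pz^2/s\le50\Lambda^4p\bar\ell/s.$$
Averaging over the data gives $\mathbb E[\Delta;X\in U_{k+1}]\lesssim D_k/s+\eta$. Now (3) and (5) prove (b). $\square$

## C Proof of Theorem 1

Write $F(\theta)$ for the minimum in the definition of $\Phi_1$. The gain is continuous, vanishes on $Q$, and is unbounded, so some $\theta$ has $v=1/2$. Since $v^2\le p\,\mathbb Eg^2\le Cp$, this $\theta$ has $p\ge c$ and $s\le C$. Thus
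$$v=1/2\quad\Longrightarrow\quad F(\theta)\ge c\min\{T,dT/B\}.\tag{7}$$

### C.1 Upper bound

If $B<d$, then (7) and $\mathbb ER_T\le CT$ suffice. Assume $B\ge d$. We first show that an action that often nearly wins can be perturbed into one that often wins narrowly.

**Lemma 3.** *If $v\le1$, $\epsilon>0$ and $\epsilon\ge s/10$, then $m=m(\epsilon)$ satisfies*
$$\min\Big\{T\epsilon m,\ \frac d\epsilon\Big(1+\frac{Tm}B\Big)\Big\}\lesssim1+\Phi_1 .$$

*Proof.* If $\epsilon>\Lambda^{-5}$, use (7). If $T\epsilon m<1$, there is nothing to prove.

Otherwise let $\xi\sim\mathcal N(0,\Lambda^4\epsilon^2I/d)$. At a typical $x$, the variable $\langle x,\xi\rangle$ has standard deviation at least $\epsilon$. The expected gain of $\theta+\xi$ is therefore at least $c\epsilon m$. The event $\|\xi\|>\Lambda^3\epsilon$ is negligible. So some $\theta'$ with $\|\theta'-\theta\|\le\Lambda^3\epsilon$ has gain $v'\ge c\epsilon m/2$.

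By Lemma 2 and (1), the advantage of $\theta'$ is at most $2\Lambda^4\epsilon$ outside a negligible event. Hence $v'\le2\Lambda^4\epsilon p'+\eta$, which gives $v'\le s'\le4\Lambda^4\epsilon\le1$. The claim follows from
$$\Phi_1\ge F(\theta')=\min\Big\{Tv',\ \frac d{s'}+\frac{dTv'}{Bs'^2}\Big\}.\qquad\square$$

Fix $\theta$ and put $\epsilon_0=\max\{\epsilon_B,s/10\}$. Then
$$\mathbb ER_T\lesssim1+\frac d{\epsilon_0}\Big(1+\frac{Tm(\epsilon_0)}B\Big).\tag{8}$$
For $\epsilon_0=\epsilon_B$, this follows from (6). Otherwise it follows from Proposition 1(b), since Lemma 1 gives $p\le2m(\epsilon_0)+\eta$.

Let $\epsilon$ be the first of $\epsilon_0,2\epsilon_0,4\epsilon_0,\dots$ with $T\epsilon m(\epsilon)\ge d/\epsilon$. It exists because $m(\epsilon)$ tends to a positive limit. Since $d/B\le\epsilon^2$, the second term of the minimum in Lemma 3 is at most twice the first. Therefore $\frac d\epsilon(1+Tm(\epsilon)/B)\lesssim1+\Phi_1$.

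If $\epsilon=\epsilon_0$, conclude by (8). Otherwise, (6) at $\epsilon/2$ gives $\mathbb ER_T\lesssim1+d/\epsilon\lesssim1+\Phi_1$.

### C.2 A prior for the lower bounds

This subsection allows any $M$. Choose centers $\theta_a^0$ and a scale $(N\Lambda)^{-C}\le\tau\le1$. Draw $\theta_a\sim\mathcal N(\theta_a^0,\tau^2I/d)$ independently, and let $\bar R$ be the Bayes regret of a learner. If the balls of radius $\Lambda\tau$ around the centers lie in the class, then that learner's worst-case regret is at least $\bar R-\eta$.

The prior standard deviation of $\langle x,\theta_a\rangle$ is $\sigma(x)=\tau\nu(x)$. A call at context $x$ has *effort* $\nu(x)$. An action is *fresh* while the total effort of its past calls is at most
$$W=d/(\Lambda^7\tau^2).$$

**Lemma 4.** *Given the history and $x_t$, the mean rewards $\langle x_t,\theta_a\rangle$ are independent Gaussians. Write $\sigma=\sigma(x_t)$. Outside a negligible event, for every $t$ and every fresh $a$, the posterior mean is within $\sigma/\Lambda$ of $\langle x_t,\theta_a^0\rangle$, and the posterior variance lies in $[(1-\Lambda^{-4})\sigma^2,\sigma^2]$.*

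*Proof.* The likelihood factorizes over actions. The posterior covariance of $\theta_a$ is $S=(d\tau^{-2}I+\sum x_ix_i^\top)^{-1}$, where the sum is over its calls. Thus
$$0\preceq\tau^2I/d-S\preceq\tau^4d^{-2}\sum x_ix_i^\top .$$
By (1), outside a negligible event, the variance in direction $x_t$ has decreased by at most
$$\tau^4d^{-2}\sum\langle x_i,x_t\rangle^2\le\sigma^2\tau^2\Lambda^2d^{-1}\sum\nu(x_i)^2\le\sigma^2\tau^2\Lambda^3W/d=\sigma^2\Lambda^{-4}.$$

For the mean, condition on all contexts and on the learner's random seed. After $i$ rounds, let $Y_i$ be the change in the posterior mean of $\langle x_t,\theta_a\rangle$, and let $Z_i$ be the decrease in its variance. The increments of $Y$ are conditionally centered Gaussians whose variances are the predictable increments of $Z$. So $\exp(\lambda Y_i-\lambda^2Z_i/2)$ is a martingale for each $\lambda$. Markov's inequality gives
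$$\mathbb P\big(|Y_{t-1}|>\sigma/\Lambda,\ Z_{t-1}\le\sigma^2\Lambda^{-4}\big)\le2e^{-\Lambda^2/2}.$$
A union bound over $t$ and $a$ finishes the proof. $\square$

### C.3 Lower bound

Fix $\theta$ with $0<v\le1$. We show that $1+\mathcal R_1\gtrsim F(\theta)$. This is trivial if $v<1/(2T)$. If $v>1/2$, then $F(\theta)\le\min\{T,4dT/B\}$, and (7) reduces the claim to $v=1/2$.

So assume $1/(2T)\le v\le1/2$. Then $1/(2T)\le s\le\Lambda$, by (1). Put
$$n=\min\{Tp,B\},\qquad\tau=\Lambda^{-5}\min\{s,\sqrt{d/n}\},\qquad\delta=\tau/\Lambda^2 .$$
These choices give $W\ge\Lambda^3n$ and $Tp\tau^2/s\asymp F(\theta)$.

**Choosing the center.** Fix $q\in Q$. For $\lambda\in[0,1]$, the parameter $(1-\lambda)\theta+\lambda q$ has advantage
$$g_\lambda(x)=g(x)-\lambda\langle x,\theta-q\rangle\le(1-\lambda)g(x).$$
Let $D$ be the set of typical $x$ with $0<g(x)\le\Lambda s$ and $\langle x,\theta-q\rangle\le\Lambda$. Lemmas 1 and 2 and (1) give $\mathbb P(D)\ge p/3$.

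Choose $\lambda=0$ with probability $1/2$, and otherwise choose it log-uniformly in $[\delta/(2\Lambda),1]$. We claim that each $x\in D$ has $0\le g_\lambda(x)\le\delta$ with probability $\gtrsim\tau/s$.

If $g(x)\le\delta$, then $\lambda=0$ works. Otherwise $z=g(x)/\langle x,\theta-q\rangle$ lies in $[\delta/\Lambda,1]$, and $g_\lambda(x)=g(x)(1-\lambda/z)$. Every $\lambda$ with $1-\delta/(\Lambda s)\le\lambda/z\le1$ then works. This interval has logarithmic length at least $\delta/(\Lambda s)$, out of a total of at most $\Lambda$. The claim follows.

By averaging, we can fix $\lambda$ such that
$$H=\{x\text{ typical}:0\le g_\lambda(x)\le\delta\}\quad\text{has}\quad\mathbb P(H)\gtrsim p\tau/s .$$
Center the prior at $\theta^0=(1-\lambda)\theta+\lambda q$. The gain of $\theta^0+\xi$ is at most $1/2+\|\xi\|/2$, so the ball of radius $\Lambda\tau$ lies in the class.

**The action stays fresh.** If $\bar R\ge\tau Tp$, we are done because $\tau\le s$. Assume otherwise. We show that the action stays fresh throughout with probability at least $1/2$.

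If $n=B$, the total effort is at most $\Lambda B\le W$ outside a negligible event.

Suppose instead that $n=Tp$. Contexts with $g_\lambda>0$ also have $g>0$, so calls on them have expected total effort at most $\Lambda Tp+\eta$. At a context with $g_\lambda\le0$, Lemma 4 shows that playing the fresh action has posterior regret at least $\sigma(x)/4=\tau\nu(x)/4$. The expected effort spent while the action is fresh is therefore at most
$$\Lambda Tp+4\bar R/\tau+\eta\le W/2.$$
Markov's inequality gives the claim.

**Regret.** Suppose the action is fresh and $x_t\in H$. Then $\sigma=\sigma(x_t)\ge\delta$. By Lemma 4, the advantage has a Gaussian posterior with mean at most $2\sigma$ in absolute value and standard deviation in $[\sigma/2,\sigma]$. Every decision then has posterior regret at least $c\delta$.

Freshness is independent of $x_t$, so
$$\bar R\ge cT\delta\,\mathbb P(H)/2-\eta\gtrsim Tp\tau^2/s.\qquad\square$$

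## D Proof of Proposition 2

We analyze the algorithm without its budget check, and show that the check matters only on a negligible event.

**Confidence.** This is Auer's argument. Give each level its own independent noise sequence. The rounds and actions stored at level $j$ are determined by the contexts and the noise at lower levels. The fixed-design bound of Appendix B therefore applies. Outside a negligible event, all estimates used in step 2 at level $j$ are accurate to within $2^{-j}$, and (1) holds in every round. We work on this event.

**Number of calls.** Each call stored at $(j,a)$ multiplies $\det V_{j,a}$ by at least $1+4^{-j}/\Lambda^2$. Also, $\log\det V_{j,a}\le d\log(1+T\Lambda^2)\le d\Lambda$. So there are at most $2d\Lambda^34^j$ such calls. The total is at most $3dM\Lambda^3/\epsilon^2<B$.

**Rounds with a call.** If $g(x_t)>0$, an optimal action is never eliminated. In all cases, every action that survives level $j$ has regret at most $4\cdot2^{-j}$. A call at level $j\ge2$ thus costs at most $8\cdot2^{-j}$, and a call at level 1 costs at most $\Lambda$. The total is $\lesssim dM/\epsilon$.

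**Rounds without a call.** If an unsupported action is played, its mean exceeds $h(x_t)$ and is within $2\epsilon$ of the optimum. If a supported action is played, the regret is $g(x_t)_+\le2\epsilon$. In both cases the regret is at most $\min\{g(x_t)_+,2\epsilon\}$. $\square$

## E Proof of Theorem 2

The function $\Gamma$ is positive, continuous and nondecreasing. It satisfies $\Gamma(\lambda\epsilon)\le\lambda\Gamma(\epsilon)$ for $\lambda\ge1$.

### E.1 Upper bound

Fix $\epsilon\ge\sqrt{dM/B}$. If $\Lambda^2\epsilon\le1/2$, apply Proposition 2 with the power of two in $[\Lambda^2\epsilon,2\Lambda^2\epsilon)$. Otherwise always play the best supported action. By (1), this costs at most $T\Gamma(\Lambda)+\eta\lesssim1+T\Gamma(\epsilon)$.

### E.2 Lower bound

**Lemma 5.** *Let $M\ge2$. Suppose an instance has share $p\ge(N\Lambda)^{-C}$, and the balls of radius $\Lambda\tau$ around its parameters lie in the class, with $\tau$ as in C.2. Then*
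$$1+\mathcal R_M\gtrsim\min\{T\tau p,\ dM/\tau\}.$$
*If $\tau\le\Lambda^{-6}\sqrt{dM/B}$, then $1+\mathcal R_M\gtrsim T\tau p$.*

*Proof.* We place the prior centers in identical pairs, with multiplicities chosen so that no single action matters much.

**Initial centers.** Put $n=\lfloor M/2\rfloor$ and $n_0=\lceil n/2\rceil\ge M/6$. Assign each context with $g>0$ to one best unsupported action. Keep the $n_0$ parameters with the largest assigned probabilities, and center a pair at each. If $M$ is odd, fix the spare action at a point of $Q$ and treat it as supported.

Let $D$ be the set of typical contexts at which a kept parameter beats the catalogue. Lemma 1 gives $\mathbb P(D)\ge p/13$.

**Balancing.** For a list of centers, define the threshold $\kappa(x)$ by
$$\sum_a\omega_a(x)=\frac18,\qquad\omega_a(x)=G(z_a(x)),\qquad z_a(x)=\frac{\kappa(x)-\langle x,\theta_a^0\rangle}{\sigma(x)}.$$
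Because centers come in pairs, $\omega_a\le1/16$. The threshold exceeds $\max_a\langle x,\theta_a^0\rangle$ by an amount between $0$ and $\Lambda\sigma(x)$. In particular, $\kappa>h$ on $D$.

Put $\bar\omega_a=\mathbb E[\omega_a(X);D]$. Repeat the following $n-n_0$ times: add a pair at the center of an action $a$ with the largest $\bar\omega_a$.

At the old threshold, such a step raises the sum of weights to $1/8+2\omega_a\le1/4$. By (2), the new sum decreases in $\kappa/\sigma$ at rate at most $(1+\Lambda)/4+\eta\le\Lambda$, where $\eta$ accounts for terms with $z_b>\Lambda$. So the step raises $\kappa/\sigma$ by at least $2\omega_a/\Lambda$.

Over all steps, $\kappa/\sigma$ rises by at most $\Lambda$, and $\max_a\bar\omega_a$ never increases. Apply this to our steps and one further hypothetical step, and integrate over $D$. Since $n-n_0+1\ge M/6$, the final list satisfies
$$\max_a\bar\omega_a\le3\Lambda^2\,\mathbb P(D)/M.\tag{9}$$
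We use the prior of C.2 with these centers.

**Most actions stay fresh.** Let $Z$ be the number of actions that are no longer fresh at the end. While both members of a pair are fresh, playing one has posterior regret at least $\sigma(x_t)/4$, by Lemma 4 and comparison with the other. More than $W$ effort must be spent in this way before either member stops being fresh. Hence
$$\mathbb EZ\le8\bar R/(\tau W)+\eta.$$
So either $\bar R\gtrsim dM/\tau$ or $\mathbb EZ\le M/\Lambda^3$.

If $\tau\le\Lambda^{-6}\sqrt{dM/B}$, the second alternative always holds, because $Z\le\Lambda B/W\le M/\Lambda^4$ outside a negligible event. It remains to show that $\mathbb EZ\le M/\Lambda^3$ implies $\bar R\gtrsim T\tau p$.

**Regret.** Fix a round with $x_t=x\in D$. Let $\mathcal E$ be the event that all posterior means are at most $\kappa(x)$. If $\mathcal E$ fails, then some true mean exceeds $\kappa(x)$ with posterior probability at least $1/2$. The prior probability of this is at most $1/8$, so $\mathbb P(\mathcal E\mid x_t=x)\ge3/4$.

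On $\mathcal E$, the played action has true mean at most $\kappa$ with posterior probability at least $1/2$, independently of the other actions. Consider any other fresh action with $z_a\le\Lambda$. By Lemma 4 and (2), its true mean exceeds $\kappa+\sigma/\Lambda$ with posterior probability at least $G(z_a+3/\Lambda)\ge c\,\omega_a$. These events are independent. Actions with $z_a>\Lambda$ have total weight $\eta$, and the played action has weight at most $1/16$.

Since $\sigma\ge\tau/\Lambda^2$ on $D$, the posterior regret on $\mathcal E$ is at least
$$c\tau\Lambda^{-3}\Big(\frac1{16}-\sum_{a\text{ not fresh}}\omega_a(x)-\eta\Big).$$
The set of fresh actions is independent of $x_t$. Taking expectations and using (9), the round costs at least
$$c\tau\Lambda^{-3}\,\mathbb P(D)\Big(\frac3{64}-\frac3\Lambda\Big)-\eta\gtrsim\tau p.\qquad\square$$

To finish, let $\epsilon$ be the least number that is at least $\sqrt{dM/B}$ and satisfies $T\Gamma(\epsilon)\ge dM/\epsilon$. Then $\Phi_M\le2T\Gamma(\epsilon)$, and we may assume $T\Gamma(\epsilon)\ge1$.

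Choose an instance with $\int_0^\epsilon\mathbb P(g>u)\,du\ge\Gamma(\epsilon)/2$. The range $u<1/(4T)$ contributes at most $\Gamma(\epsilon)/4$. By (1), the range $u>\Lambda r$ contributes $\eta$. The remaining range has logarithmic length at most $\Lambda$. So some $u\in[1/(4T),\min\{\epsilon,\Lambda r\}]$ has $u\,\mathbb P(g>u)\gtrsim\Gamma(\epsilon)$.

Move each parameter a distance $u/\Lambda$ toward its projection on $Q$, stopping if it arrives. By (1), the new instance has share
$$p\ge\mathbb P(g>u)-\eta\gtrsim\Gamma(\epsilon)/u.$$
Its parameters lie within $r-u/\Lambda$ of $Q$. Lemma 5 therefore applies with $\tau=u/\Lambda^6$, and $T\tau p\gtrsim T\Gamma(\epsilon)$.

If $\epsilon=\sqrt{dM/B}$, use the second conclusion of the lemma. Otherwise continuity gives $T\Gamma(\epsilon)=dM/\epsilon\le dM/\tau$, and the first conclusion suffices. $\square$

## F Proof of Theorem 3

Since $\mathbb E\Delta_q=\mathbb Eh\le1$, we have $\phi(2)\ge1/2$. Hence $\Psi\ge dT/(4B)\ge1/4$.

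Every $q\in Q$ is a convex combination $\sum\lambda_iq_i$ of extreme points, and $\Delta_q=\sum\lambda_i\Delta_{q_i}$. If $\Delta_q(x)\le\epsilon$, the indices with $\Delta_{q_i}(x)\le2\epsilon$ have total weight at least $1/2$. Therefore
$$\mathbb P(\Delta_q\le\epsilon)\le2\phi(2\epsilon)\qquad\text{for all }q\in Q.\tag{10}$$

**Showing $\Phi_1\lesssim\Psi$.** Take $\theta$ with $1/T\le v\le1$. Write $\theta=q+\rho u$, where $q$ is its projection on $Q$, $\|u\|=1$ and $0<\rho\le C$. Then $h(u)=\langle u,q\rangle$, so
$$g(x)=\rho\langle x,u\rangle-\Delta_q(x),\qquad g(x+tu)\ge g(x)+\rho t\quad(t\ge0).$$
The identity, together with (1) and (10), gives $s\le2\Lambda\rho$ and
$$p\le2\phi(2\Lambda\rho)+\eta.\tag{11}$$

On each line $x+tu$ with $x\perp u$, the set where $g>0$ is a half-line $t>t_0\ge0$, on which $g\ge\rho(t-t_0)$. By (2), $G(t_0+1/\Lambda)\ge cG(t_0)$ when $t_0\le\Lambda$. Thus $\mathbb P(g\ge\rho/\Lambda)\ge cp-\eta$, which gives $s\gtrsim\rho$.

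So $\epsilon=\min\{2,2\Lambda\rho\}$ satisfies $\epsilon\asymp s$ and $p\lesssim\phi(\epsilon)$. Hence $F(\theta)\lesssim\Psi$.

**Showing $\Psi\lesssim1+\Phi_1$.** Apply Lemma 3 to an extreme point $\theta=q$, for which $s=0$. It suffices to check that $\mathbb P(\Delta_q\le\epsilon)\le Cm(\epsilon)+\eta$. For $d>\Lambda^2$, this follows from (F3) and (1).

For $d\le\Lambda^2$, only contexts with $\|x\|<1/\Lambda$ need attention. Choose a unit vector $u$ with $\Delta_q(u)=0$, namely a supporting normal at $q$. Translation by $u$ makes these contexts typical and does not increase $\Delta_q$. It changes the Gaussian density by a bounded factor. This proves the bound, and Theorem 1 completes the proof. $\square$

## G Proofs of the Corollaries

**Corollary 1.** At every context some extreme point is optimal, so $\phi\ge1/L$. We already know that $\Psi\ge dT/(4B)$. If $T/L<d$, this also covers the first two terms. Otherwise, take $\epsilon=\sqrt{d/\min\{T/L,B\}}\le1$ to get $\Psi\ge T\epsilon/L$.

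For the cube and its all-positive vertex $q$, we have $\Delta_q(x)=\frac2k\sum_{i\le k}(-x_i)_+$. By symmetry,
$$\phi(\epsilon)\le\Big(\frac12+\frac{k\epsilon}4\Big)^k\le\frac2L\qquad\text{for }\epsilon\le k^{-2}.\tag{12}$$
In this range, bound the minimum in $\Psi$ by the geometric mean of its two terms. This is at most $2\sqrt{dT/L}+2(T/L)\sqrt{d/B}$. For $\epsilon>k^{-2}$, the second term is at most $2k^2dT/B$. $\square$

**Corollary 2.** Bronshtein and Ivanov (1975) show that, for $\epsilon\le1$, a compact convex subset of the unit ball is within Hausdorff distance $\epsilon$ of a polytope with at most $C_d\epsilon^{-(d-1)/2}$ vertices. Apply this to $Q$ after rescaling, and project the vertices onto $Q$.

Whenever $\|x\|\le2\sqrt d$, one of the resulting points has $\Delta_q(x)\le4\sqrt d\,\epsilon$. This event has probability at least $3/4$. By (10), $\phi(\epsilon)\ge c_d\epsilon^{(d-1)/2}$ for $\epsilon\le2$. Take $\epsilon=T^{-2/(d+3)}$ in Theorem 3 and combine with Corollary 1 to get the lower bound.

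For the upper bound, measure separation by angle. A maximal $\delta$-separated set satisfies $\delta^{d-1}\le C_d/L$ and $h(x)\ge\nu(x)\cos\delta$. The whole sphere is the case $\delta=0$. If $\Delta_q(x)\le\epsilon$, then the squared angle between $x$ and $q$ is at most $C(\delta^2+\epsilon/\nu(x))$.

The length and direction of $X$ are independent, and $\mathbb E\nu(X)^{-(d-1)/2}<\infty$. Therefore $\phi(\epsilon)\le C_d(1/L+\epsilon^{(d-1)/2})$. Substituting into Theorem 3 gives the upper bound. $\square$

**Corollary 3.** The derivation of (11), combined with (12), shows that each unsupported action beats the catalogue with probability at most $4/L+\eta$. Also, $g\le\Lambda r$ outside a negligible event. Thus $\Gamma(\epsilon)\lesssim\min\{\epsilon,r\}M/K+\eta$.

Conversely, place unsupported actions at $(1+r)q$ for $\min\{M,L\}$ distinct vertices $q$. On the corresponding orthants, $g\ge rh$. The event $h(X)\ge c$ has probability at least $c$ and is independent of the orthant. Hence $\Gamma(\epsilon)\ge c\min\{\epsilon,r\}M/K$.

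Finally,
$$\inf_{\epsilon\ge\sqrt{dM/T}}\Big\{\frac{TM}K\min\{\epsilon,r\}+\frac{dM}\epsilon\Big\}=\min\Big\{\frac{rTM}K,\ 2M\sqrt{\frac{dT}K}\Big\},$$
and Theorem 2 gives the result. $\square$
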